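# Detecting local violations of asymptotic parallel trends – Two control units versus three

Claude

*Autonomous unpublished manuscript*

## Abstract

The Temporal Difference-in-Differences of Koumou and Tsyawo (2024) comes with an identification test whose power stays below one when the bias is of the order of a standard error. This paper determines how small a bias difference between control units can be detected. The pre- and post-treatment windows have equal length $T$ and uniform weights, and they grow along a single data-generating process with short-memory errors. The difference is at least of order $\rho_T/\sqrt T$ in all large windows, with $\rho$ monotone and slowly varying. With two controls, a consistent test exists if and only if $\sum_T\rho_T^2/T=\infty$. Local alternatives can therefore be detected with probability approaching one. With three or more controls, the criterion becomes $\rho_T\to\infty$, because an explicit family of local alternatives averages exactly to a Gaussian null. If the violation settles at a polynomial rate and the errors meet standard conditions for long-run variance estimation, the criterion is $\sum_T\rho_T^4/T=\infty$. For arbitrary violations and i.i.d. errors with three moments, $\rho_T=(\log\log T)^{-a}$ is detectable for $a<1/2$, but not for $a\ge17$ when there are at least four controls.

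## 1 Introduction

A researcher with one treated unit and several candidate controls can compare the estimates that the controls deliver. Koumou and Tsyawo (2024, hereafter KT) turn this comparison into an over-identifying restrictions test for their Temporal Difference-in-Differences (T-DiD) estimator. Their null hypothesis says that the bias shrinks polynomially faster than the standard error. Given a consistent covariance estimator, their Theorem 3 yields a non-central chi-square limit when the two are of the same order. This looks like the usual boundary of what a specification test can do (Newey, 1985).

The T-DiD setting has a feature that changes this boundary. Its local alternatives need not drift with the sample size. A fixed violation that decays like $|t|^{-1/2}$ in event time produces a bias of order $T^{-1/2}$ in *every* window of length $T$. The sample contains all the shorter windows, and windows of very different lengths are almost independent. The researcher thus holds about $\log T$ replicates of the test statistic.

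This paper finds out how much these replicates reveal. Suppose the biases of the $J$ controls differ by at least order $\rho_T/\sqrt T$ in all large windows, so that KT's local alternatives correspond to $\rho\equiv1$. Table 1 states when a consistent test exists.

**Table 1: Conditions for a consistent test**

| Class of designs | $J=2$ | $J\ge3$ |
|---|---|---|
| Any violation, heterogeneous errors (Assumption 1) | iff $\sum\rho_T^2/T=\infty$ | iff $\rho_T\to\infty$ |
| Settling violation (Assumptions 1 and 2) | iff $\sum\rho_T^2/T=\infty$ | iff $\sum\rho_T^4/T=\infty$ |
| Any violation, i.i.d. errors (Assumption 3) | iff $\sum\rho_T^2/T=\infty$ | for $\rho_T=(\log\log T)^{-a}$: yes if $a<1/2$; no if $a\ge17$ and $J\ge4$ |

In every cell but one, KT's local alternatives are detected with probability approaching one. In the remaining cell, no test can be guaranteed any power above its size. The difference between the columns is geometric. With two controls, the bias difference is a scalar, which cannot change sign without passing through zero or making a visible jump. With three controls, it is a vector in the plane and can travel around the origin. When it turns at random, it can be indistinguishable from noise.

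The closest mathematical work concerns infinite signals in Gaussian noise of known variance. A single signal is detectable exactly when it is not square-summable (see Shepp, 1965). Lev, Peled and Peres (2015, Theorem 1.2) show that signals $\pm\sigma_t$ with unknown signs are detectable exactly when $\sum\sigma_t^4=\infty$. Those results restrict the signal period by period. Here only its running averages are restricted, and the noise law is unknown. On the econometric side, Yap (2026) shows that quadratic variance estimators cannot in general be consistent under arbitrary heterogeneous means. Theorem 3 below limits all tests, and Corollary 1 all covariance estimators. Section S.3 gives further credits.

The results have a definite scope. They are pointwise in the data-generating process, and they use uniform weights and windows of equal length. The gains are logarithmic, so no claim is made about small samples. A bias shared by all the controls remains invisible, as it does for KT. The last cell of Table 1 is not settled exactly.

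Section 2 sets out the hypotheses and assumptions, Section 3 defines the tests, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semi-definite order. $\phi_s$ is the $\mathcal N(0,s\mathrm I)$ density and $\phi:=\phi_1$. TV is total variation distance. The relation $a\lesssim b$ allows a constant that may depend on the design, but not on time indices.

## 2 The Multiple-control Setting

### 2.1 Hypotheses

A *design* is one probability law for the treated outcomes $Y_{1,t}$ and the control outcomes $Y^{(j)}_{0,t}$, $j=1,\dots,J$, at all dates $t\ne0$. Window $T$ consists of the dates $1\le|t|\le T$. The T-DiD based on control $j$ is

$$\widehat{ATT}_{jT}=\frac1T\sum_{t=1}^T\Big[\big(Y_{1,t}-Y^{(j)}_{0,t}\big)-\big(Y_{1,-t}-Y^{(j)}_{0,-t}\big)\Big].$$

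Let $R_{jT}$ be its bias for the average effect on the treated over dates $1,\dots,T$.

Put $d:=J-1$ and collect the control contrasts in $C_t:=(Y^{(j+1)}_{0,t}-Y^{(1)}_{0,t})_{j=1}^d$. For $t\ge1$, write

$$Z_t:=C_t-C_{-t}=b_t+e_t,\qquad b_t:=\mathbb E[Z_t].$$

The sequence $(b_t)$ is the *violation*, and $(e_t)$ are the errors. Define

$$B_T:=\sum_{t=1}^Tb_t,\qquad \beta_T:=\frac{B_T}{\sqrt T},\qquad V_T:=\frac1{\sqrt T}\sum_{t=1}^Te_t,\qquad U_T:=\beta_T+V_T.$$

The $j$th entry of $U_T$ is $\sqrt T(\widehat{ATT}_{1T}-\widehat{ATT}_{j+1,T})$. The $j$th entry of $\beta_T$ is $\sqrt T(R_{1T}-R_{j+1,T})$. KT's statistic is the Wald statistic for $\beta_T=0$, computed from $U_T$ at the largest window.

Throughout, $\rho=(\rho_T)$ is a positive monotone sequence with $\rho_{2T}/\rho_T\to1$. In particular, $T^\kappa\rho_T\to\infty$ for every $\kappa>0$. The hypotheses are

$$\mathbb H_o:\ \beta_T=O(T^{-\gamma})\text{ for some }\gamma>0,\qquad\qquad \mathbb H(\rho):\ \liminf_{T\to\infty}|\beta_T|/\rho_T>0.$$

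KT's null implies $\mathbb H_o$. Under their eigenvalue condition (Assumption 5-Ext), their non-centrality parameter is at most a constant times $|\beta_T|^2$. Hence $\mathbb H(1)$, the case $\rho\equiv1$, contains every design against which their Theorem 3 asserts power.

**Example 1.** Give the decaying term in KT's Proposition 1 to one of two controls. Then $b_t=\pm\frac12t^{-\eta}$. The null holds for $\eta>1/2$. At $\eta=1/2$, one has $|\beta_T|\to1$, which is a local alternative generated by a fixed design.

### 2.2 Assumptions

**Assumption 1 (Short memory).** $\sup_t\mathbb E|e_t|^p<\infty$ for some $p>2$. Moreover, $\mathbb V[\sum_ta_t'e_t]\lesssim\sum_t|a_t|^2$ uniformly over finite non-random sequences $(a_t)$.

The variance bound holds under uniformly summable autocovariances. It also holds for $L_2$-mixingales of size $-1/2$ with bounded constants (McLeish, 1975). As in KT, the errors may be heterogeneous over time.

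**Assumption 2 (Estimable variance).** For some $\kappa,\eta\in(0,1)$:

(a) $|\mathbb E[e_s'e_t]|\lesssim(1+|t-s|)^{-1-\kappa}$;

(b) $\mathbb V[e'Ae]\lesssim\|A\|_F^2$ for $e=(e_1',\dots,e_T')'$, uniformly in $T$ and in symmetric non-random $A$;

(c) $\sum_{t\le T}|b_t-b_\infty|^2=O(T^{1-\eta})$ for some $b_\infty\in\mathbb R^d$.

Given Assumption 1, part (b) follows from summable fourth-order cumulants, as in Andrews (1991). Part (c) says that the violation settles. It covers level shifts and Example 1 for any positive decay exponent.

**Assumption 3 (Homogeneous errors).** The $e_t$ are i.i.d. with $\mathbb E|e_t|^3<\infty$.

Assumption 3 implies Assumption 1 and leaves the violation unrestricted.

### 2.3 Detectability

The lower bounds use panels of the following form. The variables $Y^{(1)}_{0,t}$ and $Y_{1,t}-Y^{(1)}_{0,t}$ are i.i.d. $\mathcal N(0,1)$ and independent of $(C_t)$, and treatment has no effect. The first control is then exactly valid, and the law of $(C_t)$ determines the design.

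Let $P_0$ be the design of this form with $C_t$ i.i.d. $\mathcal N(0,\mathrm I)$. It satisfies exact parallel trends and Assumptions 1–3. A test $\varphi_T\in\{0,1\}$ may use all outcomes in window $T$ and may be randomised.

**Definition 1.** Let $\mathcal P$ be a class of designs containing $P_0$.

(a) $\mathbb H(\rho)$ is *detectable* in $\mathcal P$ if some sequence of tests has $P(\varphi_T=1)\to0$ for each $P\in\mathcal P\cap\mathbb H_o$ and $P(\varphi_T=1)\to1$ for each $P\in\mathcal P\cap\mathbb H(\rho)$.

(b) $\mathbb H(\rho)$ is *undetectable* in $\mathcal P$ if, for every sequence of tests and every $\varepsilon>0$, some $P\in\mathcal P\cap\mathbb H(\rho)$ satisfies

$$\liminf_TP(\varphi_T=1)\le\limsup_TP_0(\varphi_T=1)+\varepsilon.\tag{2.1}$$

Part (b) is stronger than the failure of part (a). It denies any guaranteed power in excess of size.

## 3 Tests that Pool Windows

Each test gives window $k$ a weight proportional to $1/k$, so that every doubling of the window counts equally. In Sections 3.1 and 3.2, $\rho$ is taken to be non-increasing with $\rho_1=1$. This loses nothing: a non-increasing sequence can be rescaled, and a non-decreasing one can be replaced by $\rho\equiv1$. Define

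$$N_{2,T}:=\sum_{k\le T}\frac{\rho_k^2}k,\qquad N_{4,T}:=\sum_{k\le T}\frac{\rho_k^4}k.$$

### 3.1 Two controls

Let $m_T$ be the largest $m\ge0$ with $N_{2,m}\le N_{2,T}/2$. Put

$$S_T:=\sum_{m_T<k\le T}\frac{\rho_kU_k}k,\qquad \tau_k:=\frac{\rho_k\sqrt k}{\log(k+1)}.$$

The *linear test* rejects if $|S_T|>N_{2,T}^{3/4}$, or if $|Z_k|>\tau_k$ for some $k\in(m_T,T]$. The first rule finds a bias of constant sign. The second finds the jump that a change of sign requires. No variance is estimated.

### 3.2 Multiple controls and a settling violation

Split $\{1,\dots,k\}$ into consecutive blocks $I$ of length $\ell_k:=\lceil\exp\sqrt{\log k}\rceil$, the last possibly shorter. With $\bar Z_k:=k^{-1}\sum_{t\le k}Z_t$, define

$$\hat v_k:=\frac1k\sum_I\Big|\sum_{t\in I}(Z_t-\bar Z_k)\Big|^2,\qquad W_T:=\sum_{k\le T}\frac{\rho_k^2}k\big(|U_k|^2-\hat v_k\big).$$

The *quadratic test* rejects if $W_T>N_{4,T}^{3/4}$.

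### 3.3 Multiple controls and an arbitrary violation

An irregular violation can inflate $\hat v_k$ enough to conceal itself. The third test therefore asks whether the statistics $U_k$ look like draws from *any* centred normal law. For large $T$, put

$$H_T:=\sum_{k\le T}\frac1k,\qquad L:=\log\log T,\qquad M:=\frac{\sqrt L}{\log L},\qquad \hat\psi(\xi):=\frac1{H_T}\sum_{k\le T}\frac{e^{i\xi'U_k}}k.$$

The *normality test* rejects if

$$\min_{0\preceq\Gamma\preceq L\mathrm I}\ \int_{|\xi|\le M}\big|\hat\psi(\xi)-e^{-\xi'\Gamma\xi/2}\big|\,d\xi>(\log T)^{-1/3}.$$

## 4 Asymptotic Theory

### 4.1 Baseline – Two controls

**Theorem 1 (Two controls).** *Let $J=2$.*

*(a) If $\sum_T\rho_T^2/T=\infty$, the linear test detects $\mathbb H(\rho)$ in the class satisfying Assumption 1.*

*(b) If $\sum_T\rho_T^2/T<\infty$, then $\mathbb H(\rho)$ is undetectable in the class satisfying Assumptions 1–3.*

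For $\rho_T=(\log T)^{-a}$, detection is possible exactly when $a\le1/2$. The smallest detectable bias difference on this scale is thus $(T\log T)^{-1/2}$. The test tuned to $a=1/2$ rejects KT's local alternatives with probability approaching one, while its size tends to zero.

### 4.2 Extension – Multiple control units

If one fixed pair of controls has a persistent bias difference, Theorem 1 applies to that pair. For $J\ge3$, however, $\mathbb H(\rho)$ also allows the offending pair to change with the window.

**Theorem 2 (Settling violations).** *Let $J\ge3$.*

*(a) If $\sum_T\rho_T^4/T=\infty$, the quadratic test detects $\mathbb H(\rho)$ in the class satisfying Assumptions 1 and 2.*

*(b) If $\sum_T\rho_T^4/T<\infty$, then $\mathbb H(\rho)$ is undetectable in the class satisfying Assumptions 1–3.*

The critical exponent falls from $1/2$ to $1/4$. The proof of part (b) uses Gaussian errors with known covariance, so this loss is due to the changing direction alone. Without Assumption 2(c), the whole gain over KT's rate disappears.

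**Theorem 3 (Arbitrary violations).** *Let $J\ge3$.*

*(a) If $\rho_T\to\infty$, rejecting when $|U_T|>\rho_T^{1/2}$ detects $\mathbb H(\rho)$ in the class satisfying Assumption 1.*

*(b) There is a family of designs $\{P_\sigma\}$, indexed by sequences of signs, with the following properties.*

- *Outcomes are independent over time, with uniformly bounded moments of every order.*
- *The eigenvalues of $\mathbb V[C_t]$ lie in $[1-2/\pi,1]$.*
- *$|\beta_T|^2=\frac2\pi(J-2)$ for every $T\ge1$.*
- *The average of $P_\sigma$ over independent fair signs is exactly $P_0$.*

*Consequently, if $\rho$ is bounded, $\mathbb H(\rho)$ is undetectable in the class satisfying Assumptions 1, 2(a) and 2(b). Inequality (2.1) holds there even with $\varepsilon=0$.*

Each step of the violation in part (b) is perpendicular to the accumulated bias. By Pythagoras' theorem, the bias then has the same standardised size in every window. Each $P_\sigma$ is a local alternative in KT's sense, with non-centrality at least $(J-2)/\pi$. The construction needs a perpendicular direction, which two controls do not provide.

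**Corollary 1.** *Let $J\ge3$. No covariance estimator satisfies KT's consistency condition (their Assumption 8) under $P_0$ and under every $P_\sigma$.*

Thus the covariance condition in KT's local power result is a real restriction on the designs. It cannot be met for all of them by a better estimator.

### 4.3 Extension – Homogeneous errors

The designs $P_\sigma$ rely on error distributions that change over time. The last result shows that some such heterogeneity is necessary. It also shows that, with at least four controls, homogeneity does not restore the rate of Theorem 2.

**Theorem 4 (Homogeneous errors).** *Consider the class satisfying Assumption 3, and let $\rho_T=(\log\log T)^{-a}$ for large $T$.*

*(a) If $J\ge2$ and $0\le a<1/2$, the normality test detects $\mathbb H(\rho)$.*

*(b) If $J\ge4$ and $a\ge17$, then $\mathbb H(\rho)$ is undetectable. This remains true if the errors are Gaussian with unknown variance.*

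With at least four controls, therefore, the attainable gain lies between two powers of $\log\log T$. No positive power of $\log T$ can be gained. The exponent 17 has not been optimised.

## 5 Conclusion

Along a single data-generating process, the scale $T^{-1/2}$ is not in general the limit of identification testing for the T-DiD. On the scale of powers of $\log T$, pooling nested windows gains exactly $(\log T)^{1/2}$ with two controls. With more controls, it gains exactly $(\log T)^{1/4}$ if the violation settles. With three or more controls, heterogeneous errors and an arbitrary violation, nothing can be gained, and local power cannot be guaranteed at all.

Two questions remain open for i.i.d. errors. One is the exact exponent in Theorem 4. The other is the case $J=3$, where Theorems 2(b) and 4(a) leave a wider gap.

---

# Supplementary Material

Section S.1 proves the results of the main text, using four lemmata from Section S.2. Section S.3 discusses related work.

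## S.1 Proofs of main results

### S.1.1 Proof of Theorem 1

**Part (a):** Write $N=N_{2,T}$ and $m=m_T$. Both tend to infinity. Lemma S.2(a) gives $\mathbb V[S_T]\lesssim N$, so

$$S_T=\mathbb E[S_T]+o_p(N^{3/4}).\tag{S.1}$$

Since $\tau_k=k^{1/2-o(1)}$ and $p>2$, Markov's inequality gives

$$\sum_{k>m}P(|e_k|>\tau_k/2)\lesssim\sum_{k>m}\tau_k^{-p}\to0.\tag{S.2}$$

Under $\mathbb H_o$, one has $|\mathbb E[S_T]|\le\sum_k|\beta_k|/k<\infty$. Also $|b_k|\le|B_k|+|B_{k-1}|=o(\tau_k)$. By (S.1) and (S.2), each rule rejects with probability tending to zero.

Under $\mathbb H(\rho)$, there is $c>0$ such that, for large $T$, $|B_k|\ge c\rho_k\sqrt k$ for all $k>m$. For each such $T$ there are two cases.

- If $B_k$ has one sign on $(m,T]$, then $|\mathbb E[S_T]|\ge cN/2$. By (S.1), the first rule rejects with probability $1-o(1)$.
- Otherwise, $B_{k-1}$ and $B_k$ have opposite signs for some $k\in(m+1,T]$. Then $|b_k|\ge|B_k|\ge2\tau_k$ for large $T$. By (S.2), the second rule rejects with probability $1-o(1)$.

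**Part (b):** Convergence of the series forces $\rho$ to be non-increasing. Set $b_t=\rho_tt^{-1/2}\mathbf 1\{t\ge t_0\}$. Let the $C_t$ be independent, with law $\mathcal N(b_t,1)$ after treatment and $\mathcal N(0,1)$ before it. Assumptions 1–3 hold.

Since $B_T\ge(T-t_0+1)\rho_T/\sqrt T$, the design lies in $\mathbb H(\rho)$. By Pinsker's inequality, its TV distance from $P_0$ is at most $\frac12(\sum_{t\ge t_0}\rho_t^2/t)^{1/2}$. This tends to zero as $t_0\to\infty$, and Lemma S.1 applies. ∎

### S.1.2 Proof of Theorem 2

**Part (a):** Write $N=N_{4,T}$, $v_k=\mathbb E|V_k|^2$ and $D_T=\sum_{k\le T}\rho_k^2|\beta_k|^2/k$. Then

$$W_T-D_T=\sum_{k\le T}\frac{\rho_k^2}k(|V_k|^2-v_k)+2\sum_{k\le T}\frac{\rho_k^2}k\beta_k'V_k+\sum_{k\le T}\frac{\rho_k^2}k(v_k-\hat v_k).$$

The first two sums are centred. By Lemma S.2 and $\rho_k\le1$, their variances are $\lesssim N$ and $\lesssim D_T$, respectively. By Lemma S.3 and the Cauchy–Schwarz inequality, the third has expected absolute value

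$$\lesssim\sum_{k\le T}\frac{\rho_k^2}{k\log(k+1)}\le N^{1/2}\Big(\sum_{k\ge1}\frac1{k\log^2(k+1)}\Big)^{1/2}.$$

Hence $\mathbb E|W_T-D_T|\lesssim N^{1/2}+D_T^{1/2}$.

Under $\mathbb H_o$, $D_T$ is bounded, so the rejection probability is $O(N^{-1/4})$. Under $\mathbb H(\rho)$, $D_T\ge cN$ for some $c>0$ and all large $T$. Acceptance then requires $|W_T-D_T|\ge D_T/2$, which has probability $O(N^{-1/2})$.

**Part (b):** Again $\rho$ is non-increasing. By Cauchy condensation, $\sum_j\rho_{2^j}^4<\infty$.

Let $\Lambda_j$ be the piecewise linear function that equals one at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. Let $u_j$ be the first coordinate vector of $\mathbb R^d$ for even $j$, and the second for odd $j$. For signs $\sigma_j$, set

$$B_T=\sum_{j\ge j_0}\sigma_j\,\rho_{2^j}2^{j/2}\Lambda_j(T)\,u_j,\qquad b_t=B_t-B_{t-1}.$$

Let the $C_t$ be independent, with law $\mathcal N(b_t,\mathrm I)$ after treatment and $\mathcal N(0,\mathrm I)$ before it. Since $|b_t|\lesssim t^{-1/2}$, Assumptions 1–3 hold.

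On $[2^j,2^{j+1}]$ with $j\ge j_0$, one has $\Lambda_j+\Lambda_{j+1}=1$ and $u_j\perp u_{j+1}$. Both coefficients are at least $\rho_{2T}\sqrt{T/2}$ in absolute value. Therefore $|\beta_T|\ge\rho_{2T}/2$, and every such design lies in $\mathbb H(\rho)$.

Write $b=\sum_j\sigma_jh_j$, where $h_j$ is the increment sequence of the $j$th term without its sign. Two of the $h_j$ either use different coordinates or have disjoint supports. They are therefore orthogonal, also after truncation to any window. Their squared $\ell^2$ norms are

$$\|h_j\|^2=\rho_{2^j}^22^j\big(2^{-(j-1)}+2^{-j}\big)=3\rho_{2^j}^2.$$

Let $\bar P$ be the mixture over independent fair signs. On any window, the Gaussian likelihood ratio formula gives

$$\mathbb E_{P_0}\Big[\Big(\frac{d\bar P}{dP_0}\Big)^2\Big]\le\prod_{j\ge j_0}\cosh\|h_j\|^2\le\exp\Big(\frac92\sum_{j\ge j_0}\rho_{2^j}^4\Big).$$

The right side tends to one as $j_0\to\infty$. The TV distance thus tends to zero uniformly over windows, and Lemma S.1 applies. ∎

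### S.1.3 Proof of Theorem 3

**Part (a):** Assumption 1 gives $V_T=O_p(1)$. So $U_T=O_p(1)$ under $\mathbb H_o$, while $|U_T|\ge c\rho_T-O_p(1)$ under $\mathbb H(\rho)$.

**Part (b):** For each $x\in\mathbb R^d$, fix orthonormal vectors $u_1(x),\dots,u_{d-1}(x)$ perpendicular to $x$. Given signs $\sigma=(\sigma_{ti})$, with $t\ge1$ and $1\le i\le d-1$, define recursively

$$B_0=0,\qquad b_t=\sqrt{2/\pi}\,\sum_{i=1}^{d-1}\sigma_{ti}\,u_i(B_{t-1}),\qquad B_t=B_{t-1}+b_t.$$

For fixed $\sigma$, these vectors are non-random. Since $b_t\perp B_{t-1}$,

$$|B_T|^2=\sum_{t\le T}|b_t|^2=\frac2\pi(d-1)T.$$

Under $P_\sigma$, let the $C_t$ be independent, with law $\mathcal N(0,\mathrm I)$ before treatment. For $t\ge1$, let $C_t$ have density

$$f_{t,\sigma}(c)=2^{d-1}\phi(c)\prod_{i=1}^{d-1}\mathbf 1\{\sigma_{ti}\,u_i(B_{t-1})'c>0\}.$$

In the basis that completes the $u_i(B_{t-1})$, the coordinates of $C_t$ are independent. Of these, $d-1$ are signed half-normal and one is standard normal. Thus $\mathbb E[C_t]=b_t$, and $\mathbb V[C_t]$ has eigenvalues $1-2/\pi$ and $1$. All moments are uniformly bounded. Independence then gives Assumptions 1, 2(a) and 2(b).

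For almost every $(c_1,\dots,c_T)$, exactly one choice of the first $(d-1)T$ signs makes all the indicators equal to one. Indeed, $c_1$ determines $\sigma_{1\cdot}$ and hence $B_1$. Then $c_2$ determines $\sigma_{2\cdot}$, and so on. Therefore

$$2^{-(d-1)T}\sum_{\sigma_{1\cdot},\dots,\sigma_{T\cdot}}\ \prod_{t=1}^Tf_{t,\sigma}(c_t)=\prod_{t=1}^T\phi(c_t)\quad\text{almost everywhere.}$$

The mixture equals $P_0$. If $\rho$ is bounded, every $P_\sigma$ lies in $\mathbb H(\rho)$, and Lemma S.1 applies with $\varepsilon=0$. ∎

### S.1.4 Proof of Corollary 1

Suppose such an estimator exists. Under $P_0$ and each $P_\sigma$, KT's statistic is then $U_T'\mathbb V[U_T]^{-1}U_T+o_p(1)$. Apply the Lindeberg central limit theorem to their test at level $\alpha\in(0,1)$.

Under $P_0$, its rejection probability tends to $\alpha$. Under $P_\sigma$, it equals, up to $o(1)$, the rejection probability of a $\chi_d^2$ variable with non-centrality $\beta_T'\mathbb V[U_T]^{-1}\beta_T$. This non-centrality is at least $(d-1)/\pi$, because $\mathbb V[U_T]\preceq2\mathrm I$. So the lower limit of the power exceeds $\alpha$ for every $\sigma$. This contradicts Lemma S.1 with $\varepsilon=0$, applied to the family $\{P_\sigma\}$. ∎

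### S.1.5 Proof of Theorem 4

**Part (a):** Let $\Sigma=\mathbb V[e_t]$ and $\hat\nu(\xi)=H_T^{-1}\sum_{k\le T}k^{-1}e^{i\xi'\beta_k}$.

*Step 1: concentration.* Lindeberg's replacement argument gives

$$\big|\mathbb E[e^{i\xi'V_k}]-e^{-\xi'\Sigma\xi/2}\big|\lesssim|\xi|^3k^{-1/2}.$$

For $k\le m$, write $V_m=\sqrt{k/m}\,V_k+\tilde V$, where $\tilde V$ is independent of $V_k$. Replacing $V_m$ by $\tilde V$ shows that

$$\big|\mathrm{cov}(e^{i\xi'V_k},e^{i\xi'V_m})\big|\le2|\xi|\sqrt{k/m}\;\mathbb E|V_k|\lesssim|\xi|\sqrt{k/m}.$$

By (S.7) below, $\mathbb V[\hat\psi(\xi)]\lesssim|\xi|/H_T$. Combining the bias and variance bounds and integrating,

$$\Delta_T:=\int_{|\xi|\le M}\big|\hat\psi(\xi)-\hat\nu(\xi)e^{-\xi'\Sigma\xi/2}\big|\,d\xi=O_p\big(M^{d+3}H_T^{-1/2}\big)=o_p\big((\log T)^{-1/3}\big).\tag{S.3}$$

*Step 2: the null.* Under $\mathbb H_o$,

$$|\hat\nu(\xi)-1|\le\frac{|\xi|}{H_T}\sum_k\frac{|\beta_k|}k\lesssim\frac{|\xi|}{H_T}.$$

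The choice $\Gamma=\Sigma$ is admissible for large $T$. By (S.3), the test accepts with probability tending to one.

*Step 3: the alternative.* Suppose $\mathbb H(\rho)$ holds, $\Delta_T\le(\log T)^{-1/3}$, and the test accepts. By (S.3), it suffices to derive a contradiction for all $T$ beyond a non-random threshold.

Let $\Gamma$ attain the minimum. On $|\xi|\le M$, one has $e^{\xi'\Sigma\xi/2}\le(\log T)^{o(1)}$. The triangle inequality therefore gives

$$\int_{|\xi|\le M}\big|\hat\nu(\xi)-e^{-\xi'(\Gamma-\Sigma)\xi/2}\big|\,d\xi\le(\log T)^{-1/4}.\tag{S.4}$$

Put $s=(\log L)^4/L$ and $f(\xi)=|\xi|^2e^{-s|\xi|^2/2}$, so that $0\le f\le L$. The Fourier transform of $f$ is

$$\int f(\xi)e^{i\xi'x}\,d\xi=(2\pi/s)^{d/2}s^{-2}\big(sd-|x|^2\big)e^{-|x|^2/(2s)}.$$

It is non-positive when $|x|^2\ge sd$, and it is $\lesssim L^{d/2+1}$ everywhere.

Because $a<1/2$, there is a fixed $k_0$ such that, for large $T$, $|\beta_k|^2\ge cL^{-2a}\ge sd$ whenever $k_0\le k\le T$. Only the first $k_0$ windows can contribute positively, so

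$$\int_{\mathbb R^d}f\hat\nu\lesssim\frac{L^{d/2+1}}{\log T}.$$

Since $sM^2=(\log L)^2$, one also has $\int_{|\xi|>M}f\lesssim L^{d/2+1}e^{-(\log L)^2/4}$. These two bounds, $|\hat\nu|\le1$ and (S.4) imply

$$\int_{|\xi|\le M}f(\xi)e^{-\xi'(\Gamma-\Sigma)\xi/2}\,d\xi\lesssim\frac{L^{d/2+1}}{\log T}+L^{d/2+1}e^{-(\log L)^2/4}+\frac L{(\log T)^{1/4}}.$$

The right side is smaller than every fixed power of $1/L$. On the other hand, $\Gamma-\Sigma\preceq L\mathrm I$. Restricting the integral to $|\xi|\le L^{-1/2}$ shows that the left side is $\gtrsim L^{-d/2-1}$. This is the required contradiction.

**Part (b):** It suffices to treat $a=17$. Constants in this part are absolute.

*Step 1: reduction.* Write $Z_t^+=C_t+C_{-t}$. Under $P_0$, the vectors $Z_t$ and $Z_t^+$ are i.i.d. $\mathcal N(0,2\mathrm I)$. Consider designs with

$$Z_t=b_t+e_t,\qquad Z_t^+=b_t^++e_t^+,$$

where all the errors are i.i.d. $\mathcal N(0,\mathrm I)$. Equivalently, the errors in $C_t$ are i.i.d. $\mathcal N(0,\mathrm I/2)$.

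Draw the means from a prior independent of the errors. Under this prior, all coordinates of $b_t^+$, and all but the first three coordinates of $b_t$, are i.i.d. standard normal. The corresponding observations then have exactly their law under $P_0$.

It remains to construct an independent prior on the first three coordinates, so assume $d=3$. The prior must keep $|\beta_T|\gtrsim(\log\log T)^{-17}$ for large $T$, and it must make $(Z_t)$ close in TV to an i.i.d. $\mathcal N(0,2\mathrm I)$ sequence. It is built on the blocks $(2^j,2^{j+1}]$, $j\ge j_0$, maintaining the condition

$$|\beta_{2^j}|\ge1/\log j.\tag{S.5}$$

To start, draw $b_1,\dots,b_{2^{j_0}}$ i.i.d. $\mathcal N(0,\mathrm I)$, conditioned on (S.5) at $j_0$. The conditioning costs $O((\log j_0)^{-3})$ in TV.

*Step 2: one block.* Put

$$m=2^j,\qquad q=\log j,\qquad r=q^{-17},\qquad \tau=q^{-4}/16,\qquad x=\beta_m.$$

Specify the next block by

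$$B_{m+i}/\sqrt m=x+w(i/m)+(i/m)\,y,\qquad i=1,\dots,m.$$

If $w$ were a standard Brownian bridge in $\mathbb R^3$ and $y$ an independent $\mathcal N(0,\mathrm I)$ vector, the new $b_t$ would be i.i.d. $\mathcal N(0,\mathrm I)$. Both laws will be modified.

Draw $w$ from the bridge law conditioned on the following event: for both $h=\tau$ and $h=r^2$,

$$|w(u)-w(u')|\le q\sqrt h\quad\text{whenever }|u-u'|\le h.$$

By the Gaussian maximal inequality and a union bound over intervals of length $h$, the excluded event has probability $\lesssim r^{-2}e^{-cq^2}\lesssim j^{-2}$.

Given $x$ and $w$, let $E$ be the compact set of all $y$ with $|y|\le q$ such that

$$|x+y|\le2/q\qquad\text{or}\qquad|x+w(u)+uy|\le r\ \text{ for some }u\in[0,1].$$

The first condition describes a set of volume $O(q^{-3})$. The second cannot hold at any $u\le\tau$, because (S.5) gives

$$|x+w(u)+uy|\ge\frac1q-\frac1{4q}-\tau q>r.$$

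If it holds at $u>\tau$, choose a grid point $u_l=\tau+lr^2$, with integer $l\ge0$, in $(u-r^2,u]$. Then

$$|x+w(u_l)+u_ly|\le r+qr+qr^2\le3qr.$$

So $y$ lies in one of at most $r^{-2}+1$ balls of radius $3qr/\tau=48q^5r$. Altogether,

$$\mathrm{vol}(E)\lesssim q^{-3}+q^{15}r\lesssim q^{-2}.$$

For large $j_0$, Lemma S.4 therefore applies with $M=4\sqrt q$. It yields a function $g$ with $0\le g\le2$ that vanishes on $E$ and satisfies

$$\sup_z|g*\phi_{1/2}(z)-1|\lesssim e^{-2q}=j^{-2}.\tag{S.6}$$

Draw $y$ from the density proportional to $g(y)\phi(y)\mathbf 1\{|y|\le q\}$.

Almost surely, $y\notin E$ and $|y|\le q$. It follows that $|\beta_T|\ge r/\sqrt2$ throughout the block. Moreover, $|\beta_{2m}|=|x+y|/\sqrt2\ge1/q$, which gives (S.5) at $j+1$. Since $q\le\log\log T+1$ on the block, almost every design drawn in this way lies in $\mathbb H(\rho)$.

*Step 3: the observed law.* Decompose the errors in the block into a bridge $\tilde w$ and an endpoint $\tilde y\sim\mathcal N(0,\mathrm I)$ in the same way. These are independent of each other, of $(w,y)$, and of the past. The observations in the block are a fixed function of $w+\tilde w$ and $y+\tilde y$.

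Completing the square gives

$$\int g(y)\phi(y)\phi(z-y)\,dy=\phi_2(z)\,(g*\phi_{1/2})(z/2).$$

By (S.6), this equals $\phi_2(z)(1+O(j^{-2}))$ uniformly in $z$. The truncation to $|y|\le q$ removes mass $O(j^{-2})$. Thus, given $w$ and all earlier means and errors, the law of $y+\tilde y$ is within $O(j^{-2})$ in TV of $\mathcal N(0,2\mathrm I)$.

Undoing the conditioning of $w$ costs another $O(j^{-2})$. Given the past, the observed block is therefore within $O(j^{-2})$ of an i.i.d. $\mathcal N(0,2\mathrm I)$ block. Coupling the blocks one after another bounds the total TV distance from $P_0$ by a constant times

$$(\log j_0)^{-3}+\sum_{j\ge j_0}j^{-2}.$$

This tends to zero as $j_0\to\infty$, and Lemma S.1 completes the proof. ∎

## S.2 Supporting Lemmata

**Lemma S.1.** *Suppose a mixture $\int P_\omega\,d\pi(\omega)$ of designs in $\mathcal P\cap\mathbb H(\rho)$ is within TV distance $\varepsilon\ge0$ of $P_0$ on every window. Then, for any sequence of tests, some $P_\omega$ satisfies (2.1).*

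*Proof.* By Fatou's lemma,

$$\int\liminf_TP_\omega(\varphi_T=1)\,d\pi\le\liminf_T\int P_\omega(\varphi_T=1)\,d\pi\le\limsup_TP_0(\varphi_T=1)+\varepsilon.$$

The integrand on the left is at most its mean on a set of positive $\pi$-measure. ∎

**Lemma S.2.** *Let $y_k\in\mathbb R^d$ and $x_k\in\mathbb R$ be non-random, with finitely many non-zero terms.*

*(a) Under Assumption 1, $\mathbb V[\sum_ky_k'V_k/k]\lesssim\sum_k|y_k|^2/k$.*

*(b) Under Assumption 2(b), $\mathbb V[\sum_kx_k|V_k|^2/k]\lesssim\sum_kx_k^2/k$.*

*Proof.* Write $V_k=\sum_t\omega_k(t)e_t$ with $\omega_k(t)=k^{-1/2}\mathbf 1\{t\le k\}$. The inner products of these weight vectors are $G_{km}=\sqrt{\min(k,m)/\max(k,m)}\le1$. They satisfy

$$\sum_{m\ge1}\frac{G_{km}}m=k^{-1/2}\sum_{m\le k}m^{-1/2}+k^{1/2}\sum_{m>k}m^{-3/2}\le4.\tag{S.7}$$

In part (a), the coefficient of $e_t$ is $a_t=\sum_ky_k\omega_k(t)/k$. By (S.7) and $2|y_k'y_m|\le|y_k|^2+|y_m|^2$,

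$$\sum_t|a_t|^2=\sum_{k,m}\frac{y_k'y_mG_{km}}{km}\le4\sum_k\frac{|y_k|^2}k.$$

In part (b), the statistic is $e'Ae$ with $A=(\sum_kx_k\omega_k\omega_k'/k)\otimes\mathrm I_d$. In the same way,

$$\|A\|_F^2=d\sum_{k,m}\frac{x_kx_mG_{km}^2}{km}\le4d\sum_k\frac{x_k^2}k.$$

The two assumptions give the two claims. ∎

**Lemma S.3.** *Under Assumptions 1 and 2, $\mathbb E|\hat v_k-v_k|\lesssim1/\log(k+1)$, where $v_k=\mathbb E|V_k|^2$.*

*Proof.* Put $\ell=\ell_k$ and define the seminorm $\|x\|_*^2=k^{-1}\sum_I|\sum_{t\in I}x_t|^2$. It satisfies $\|x\|_*^2\le(\ell/k)\sum_{t\le k}|x_t|^2$. One has $\hat v_k=\|e+x\|_*^2$ with $x_t=b_t-\bar b_k-\bar e_k$.

Assumptions 1 and 2(c) give $\mathbb E\|e\|_*^2\lesssim1$ and $\mathbb E\|x\|_*^2\lesssim\ell k^{-\eta}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big|\hat v_k-\|e\|_*^2\big|\lesssim(\ell k^{-\eta})^{1/2}+\ell k^{-\eta}.$$

Assumption 2(b) gives $\mathbb V[\|e\|_*^2]\lesssim\ell/k$.

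At most $k\min(1,h/\ell)$ pairs $(t,t+h)$ lie in different blocks. Assumption 2(a) therefore gives

$$\big|\mathbb E\|e\|_*^2-v_k\big|\lesssim\sum_{h\ge1}\min(1,h/\ell)\,h^{-1-\kappa}\lesssim\ell^{-\kappa}.$$

With $\ell=\lceil\exp\sqrt{\log k}\rceil$, all three errors are $o(1/\log k)$. ∎

**Lemma S.4.** *There are absolute constants $\delta,C>0$ with the following property. If $M\ge1$ and $E\subset\mathbb R^3$ is a Borel set with $\mathrm{vol}(E)\le\delta M^{-3}$, then some function $g:\mathbb R^3\to[0,2]$ vanishes on $E$ and satisfies*

$$\sup_z|g*\phi_{1/2}(z)-1|\le Ce^{-M^2/8}.$$

*If $E$ depends measurably on a parameter, $g$ can be chosen jointly measurable.*

*Proof.* Fix a real Schwartz function $K$ whose Fourier transform equals one on the unit ball. Put $K_M(x)=M^3K(Mx)$ and $\delta=1/(2\|K\|_\infty)$. Then $\|K_M\|_\infty\,\mathrm{vol}(E)\le1/2$.

The map $u\mapsto K_M*(\mathbf 1_E(1+u))$ therefore sends the set of Borel functions with $\sup|u|\le1$ into itself, and it is a contraction with constant $1/2$. Let $u$ be its fixed point. Set

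$$f=\mathbf 1_E(1+u),\qquad g=(1+u)\mathbf 1_{E^c}.$$

Then $0\le g\le2$, $g$ vanishes on $E$, and $g-1=u-f=K_M*f-f$.

Since $\|f\|_1\le2\delta$, the Fourier transform of $g-1$ is bounded by an absolute constant. It vanishes on $|\xi|\le M$. Fourier inversion gives

$$|(g-1)*\phi_{1/2}|\lesssim\int_{|\xi|>M}e^{-|\xi|^2/4}\,d\xi\lesssim e^{-M^2/8}.$$

Finally, $u$ is the limit of the iterates started at zero, which are jointly measurable. ∎

## S.3 Discussions

Several of the tools are classical. The weights $1/k$ and the covariance bound in Theorem 4(a) come from the almost sure central limit theorem (Lacey and Philipp, 1990). The second-moment argument in Theorem 2(b) follows Ingster and Suslina (2003) and Lev, Peled and Peres (2015, Theorem 1.5). The overlapping tents in alternating coordinates are what keep the bias away from zero in every window.

Taking each step perpendicular to the current position is the strategy in Spencer's (1977) balancing game. Theorem 3 combines it with half-normal errors to obtain an exact Gaussian mixture. Theorem 4(a) rests on the idea of Cramér (1936) that a normal law has only normal components, in the approximate form studied by Sapogov (1951). The iteration in Lemma S.4 adapts the recovery of band-limited signals with missing segments in Donoho and Stark (1989).

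Müller (2007) shows that consistent long-run variance estimators are fragile under small contaminations. Chan (2022) constructs estimators that tolerate trends and breaks in the mean. Lemma S.3 is an elementary result of the latter kind. Theorem 3 shows that, with at least three controls, some restriction on the designs is needed for local power, whether or not a test estimates a variance.

Roth (2022) and Mikhaeil and Harshaw (2025) study tests of parallel trends with many units and a fixed number of periods. There, a violation of the order of the standard error must drift with the sample size, and smaller samples from the same design add no information about it. The same limitation applies to the T-DiD if designs may change with $T$. A Gaussian mean shift $c/\sqrt T$ over the whole window is contiguous to $P_0$, so no test is consistent against it. The positive results here depend on the nested windows being drawn from one process, as they are in Example 1.
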